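\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\sP}{\mathsf P}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Prox-linear sampling from max-structured potentials\\ without Lipschitz constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the number of first-order queries to $f$ and $h$ needed to sample from the density on $\R^d$ with potential $f(x)+\max_{y\in\cY}\{\ip{h(x)}{y}-g(y)\}$. Methods based on Nesterov smoothing pay a power of the Lipschitz constant of $h$, even when they use the fastest known smooth samplers. We remove this constant from both the bounds and the assumptions. A maximum of $n$ smooth strongly convex functions with condition number $\kappa$ can be sampled from a cold start with $\tO(\kappa^{2/3}(d\log n)^{1/3})$ queries, with polylogarithmic dependence on the accuracy. For an arbitrary compact convex $\cY$, $\tO((\kappa d)^{2/3})$ queries suffice. We prove corresponding bounds under log-concavity and under a log-Sobolev inequality. Computation between queries is unrestricted.
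\end{abstract}

\section{Introduction}

Bayesian inference relies on drawing samples from densities $\pi\propto e^{-s}$ on $\R^d$, and fast algorithms are available when $\nabla s$ is Lipschitz. Worst-case losses lead instead to potentials with kinks. Fan, Yuan, Liang and Chen \cite{FYLC} studied the class
\begin{equation}\label{eq:s}
s(x)=f(x)+\max_{y\in\cY}\{\ip{h(x)}{y}-g(y)\},
\end{equation}
whose principal example is
\begin{equation}\label{eq:max}
s(x)=f(x)+\max\{h_1(x),\dots,h_n(x)\}.
\end{equation}
They take $f$ to be $L_f$-smooth and $h$ to be $L_h$-smooth and $\lambda_h$-Lipschitz, and they run a smooth sampler on the Nesterov smoothing \cite{Nes05} of $s$. Let $R=\max_{y\in\cY}\|y\|$, and let $D$ be the range of a $1$-strongly convex prox-function on $\cY$. For total variation error $\cE$, the smoothed potential has smoothness constant $L_f+RL_h+\lambda_h^2D/\cE$. The last term governs their main result \cite[Proposition 3]{FYLC}.

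In optimization this term can be avoided. The prox-linear method linearizes $f$ and $h$ but keeps the maximum, and its number of queries does not involve $\lambda_h$ \cite[Section 2.3]{Nes04}, \cite{DP}. We prove that $\lambda_h$ can also be avoided in sampling. The difficulty is that linearizing $h$ moves the kinks, so the gradient of the linearized potential can be wrong by an amount of order $\lambda_h$.

Table \ref{tab} summarizes the result. There $L\le L_f+2RL_h$, and $\Gamma$ is at most $\log(en)$ for \eqref{eq:max} and at most $d$ for every $\cY$.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Target & \cite{FYLC} & Smoothing with later samplers & Theorem \ref{thm}\\
\midrule
strongly log-concave & $\frac{\lambda_h^2Dd^{1/3}}{\alpha^{11/6}\cE^{5/3}}+\cdots$ & $\min\{(L_*/\alpha)^{2/3}d^{1/3},(L_*/\alpha)^{1+}\}$ & $(L/\alpha)^{2/3}(d\Gamma)^{1/3}$\\[4pt]
log-concave & $\lambda_h^2D\sqrt d\,W_0^2/\cE^3$ & as above, with $\alpha=\cE^2/W_0^2$ & $(LW_0^2/\cE^2)^{2/3}(d\Gamma)^{1/3}$\\[4pt]
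log-Sobolev & $\lambda_h^2DC_\pi\sqrt d/\cE$ & $(C_\pi L_*)^{1+}$ & $C_\pi L\,(d\Gamma)^{1/3}$\\
\bottomrule
\end{tabular}
\caption{Leading terms of query bounds without a warm start. Here $L_*=L+\lambda_h^2D$, and $W_0$ bounds the initial Wasserstein distance. The exponent $1+$ hides an arbitrarily small power of all parameters.}\label{tab}
\end{table}

\paragraph{Related works}
The proximal sampler \cite{LST,CCSW} can treat the maximum as a black-box Lipschitz function. Under a log-Sobolev inequality (LSI) this costs $\tO(C_\pi(L_f\sqrt d+R^2\lambda_h^2))$ \cite{FYC}. Smoothing itself can be improved by fixing the intensity at $1/D$ and removing the bias with a final rejection step, as Sun \cite{Sun} does for Moreau envelopes. One can then use recent smooth samplers. Their costs are $\tO(\kappa^{2/3}d^{1/3})$ \cite{CCRZ}, $\tO(\kappa^{1/2}d^{1/4})$ from a warm start \cite{BPS,YGC}, and $\kappa$ times an arbitrarily small power of the parameters \cite{OAI,Guo}. In each case $\kappa$ is formed with $L_*$, so the dependence on $\lambda_h$ remains polynomial.

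Samplers for general log-concave densities avoid this dependence, but their bounds are at least quadratic in $d$ \cite{KV}. Closest in aim to our work is that of Liu and Chewi \cite{LC}. They sample from a smooth plus convex potential in $\tO(\kappa\sqrt d)$ steps, given a restricted Gaussian oracle for the convex term. In our query model this covers affine $h$, for which one query reveals the whole non-smooth term. For nonlinear $h$ that term is unknown.

Our contributions are the following.\\
i) We give query bounds for the whole class \eqref{eq:s}, in all three settings of \cite{FYLC}, with no Lipschitz assumption on $h$.\\
ii) We construct a nearly unbiased estimator of the Gaussian-smoothed score of \eqref{eq:s}. It uses polylogarithmically many queries, and its error does not depend on $\lambda_h$.\\
iii) We use Nesterov smoothing with a \emph{large} intensity, decreased to zero, to keep linearized models accurate far from equilibrium. This removes the need for a warm start.

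\section{Background}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ and $|\cdot|_\infty$ for the usual vector norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Each occurrence of $G$ is a fresh standard Gaussian vector. The letters $C,c$ denote positive absolute constants. We put $T=\arccos(-1)$, since $\pi$ is the target.

\subsection{Nesterov smoothing}

Let $\cY\subset\R^n$ be compact and convex, and let $g$ be continuous and convex on $\cY$. Fix $v_1,\dots,v_m$ with $\cY\subset\mathrm{conv}(v_1,\dots,v_m)$, and set
\[
H_j=f+\ip{h}{v_j},\qquad \Gamma=\min\{d,\log(em)\}.
\]
Our only regularity assumption is that every $\nabla H_j$ is $L$-Lipschitz, for some $L>0$.

Under the assumptions of \cite{FYLC}, if $\cY$ is a polytope we may take its vertices and $L=L_f+RL_h$. For general $\cY$, take a $\frac12$-net of the unit ball of the norm on $\R^n$ and scale it by $2R$. This gives $m\le5^n$ and $L=L_f+2RL_h$.

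For $\beta\ge0$ and $u\in\R^m$ define
\[
\Phi_\beta(u)=\max_\omega\Big\{\ip{\omega}{u}-g\Big(\sum_j\omega_jv_j\Big)-\beta\sum_j\omega_j\log(m\omega_j)\Big\},
\]
where $\omega$ ranges over probability vectors with $\sum_j\omega_jv_j\in\cY$. Let $s_\beta=\Phi_\beta\circ H$ and $\pi_\beta\propto e^{-s_\beta}$. Then $s_0=s$ and
\begin{equation}\label{eq:gap}
0\le s_{\beta'}-s_\beta\le(\beta-\beta')\log m\qquad(0\le\beta'\le\beta).
\end{equation}
The function $\Phi_\beta$ is convex and $1$-Lipschitz for $|\cdot|_\infty$. For $\beta>0$ its gradient is the maximizer $\omega(u)$, and strong convexity of the negative entropy gives \cite{Nes05}
\begin{equation}\label{eq:coco}
\ip{\omega(u)-\omega(u')}{u-u'}\ge\beta\,|\omega(u)-\omega(u')|_1^2 .
\end{equation}

\subsection{Proximal sampling}

For a potential $U$ and $\tau>0$, let
\[
e^{-U_\tau}=e^{-U}*\cN(0,\tau I),\qquad \sP(U;\tau,z)\propto\exp\Big(-U(x)-\frac{|x-z|^2}{2\tau}\Big).
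\]
A \emph{proximal step} of size $\tau$ for $\nu\propto e^{-U}$ replaces $X$ by a draw from $\sP(U;\tau,X+\sqrt\tau G)$. It preserves $\nu$. We say that $\nu$ satisfies LSI with constant $C_\nu$ if $\mathrm{Ent}_\nu(\varphi^2)\le2C_\nu\E_\nu|\nabla\varphi|^2$ for all smooth $\varphi$. We use the following known facts.

\begin{itemize}
\item[(F1)] Let $U$ be $a$-strongly convex, $a\ge0$. The mean of $\sP(U;\tau,z)$ is $z-\tau\nabla U_\tau(z)$, and $\frac a{1+a\tau}I\preceq\nabla^2U_\tau\preceq\frac1\tau I$. If $U$ is $M$-smooth, so is $U_\tau$. Moreover $W_2(\sP(U;\tau,z),\sP(U;\tau,z'))\le|z-z'|$.

\item[(F2)] Let $X\sim\sP(U;\tau,z)$ and $0<\tau'\le\tau$. The \emph{bridge point}
\[
Z=X+\tfrac{\tau'}{\tau}(z-X)+\sqrt{\tau'(1-\tau'/\tau)}\,G
\]
has law $\sP(U_{\tau'};\tau-\tau',z)$, read as $\delta_z$ if $\tau'=\tau$. Given $Z$, the law of $X$ is $\sP(U;\tau',Z)$.

\item[(F3)] Let $X\sim\nu$, where $\nu$ is $\tau^{-1}$-strongly log-concave with mode $x^\circ$. Then $\E|X-x^\circ|^2\le\tau d$, LSI holds with constant $\tau$, and $W_2^2(\mu,\nu)\le2\tau\KL(\mu\|\nu)$ for all $\mu$. For locally Lipschitz $\varphi$ and $q\ge2$, we have $\|\varphi(X)-\E\varphi(X)\|_q\le C\sqrt{q\tau}\,\|\nabla\varphi(X)\|_q$ \cite{AS}.

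\item[(F4)] If $\nu$ in (F3) has a smooth potential, it has a bounded Stein kernel \cite{Fathi}. That is, there is a matrix field $\mathsf K$ with $\|\mathsf K\|_{\rm op}\le1$ such that $\E[(X-\E X)\varphi(X)]=\tau\E[\mathsf K(X)\nabla\varphi(X)]$ for smooth test functions $\varphi$.

\item[(F5)] Under LSI, a proximal step of size $\tau$ multiplies $\KL(\cdot\|\nu)$ by at most $(1+\tau/C_\nu)^{-2}$ \cite[Theorem 3]{CCSW}. For all $\mu$ and $\nu$, $\KL(\mu*\cN(0,\tau I)\,\|\,\nu*\cN(0,\tau I))\le W_2^2(\mu,\nu)/(2\tau)$.
\end{itemize}

\section{Prox-linear models for sampling}\label{sec:alg}

Section \ref{sec:setup} describes an ideal chain, and Section \ref{sec:error} shows how to simulate it with few queries. Proofs are in the Appendix.

\subsection{Problem setup and algorithm}\label{sec:setup}

The set $\cY$ and the function $g$ are known. A \emph{query} at $x$ returns $f(x)$, $\nabla f(x)$, $h(x)$ and the Jacobian $J_h(x)$. These are the quantities from which \cite{FYLC} forms one gradient of the smoothed potential. As in \cite{OAI}, we count queries and do not restrict the computation between them.

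Throughout this section $f+\ip hy$ is $\alpha$-strongly convex for every $y\in\cY$. Then every $s_\beta$ is $\alpha$-strongly convex, and we call its minimizer $x_\beta^*$. We are given $x_0$ and $r_0\ge|x_0-x_0^*|$. Put
\[
\kappa=L/\alpha,\qquad \Lambda=\big\lceil C_0\log\big(2\kappa d(1+\sqrt L\,r_0)/\cE\big)\big\rceil,
\]
where the absolute constant $C_0$ is chosen last and is large. Rescaling $x$ changes neither $\kappa$ nor $\Lambda$. We choose the unit of length so that
\begin{equation}\label{eq:scale}
\epsilon^2:=L^2d\Gamma=\Lambda^{-8}\sqrt\alpha,\qquad\text{equivalently}\qquad\alpha^{-1/2}=(\Lambda^8\kappa^2d\Gamma)^{1/3}.
\end{equation}
In particular $L\le\epsilon\le\Lambda^{-4}$. A quantity is \emph{negligible} if it is at most $\Lambda^Ce^{-\Lambda/2}$.

The algorithm runs in phases indexed by $\beta$. If $\Gamma<d$, the first $\beta$ is the largest power of two not exceeding $d/\Gamma$. It is then halved down to $1$, and the last phase has $\beta=0$. If $\Gamma=d$, there is only the phase $\beta=0$. Within a phase we write
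\[
U=s_\beta,\qquad V=U_1,\qquad\bar\beta=\max\{1,\beta\},\qquad q_*=4\Lambda\Gamma\bar\beta\le4\Lambda d .
\]
A phase takes a point $X$, sets $Z=X+G$, applies Algorithm \ref{alg} $3\Lambda$ times, and returns a draw from $\sP(U;1,Z)$.

\begin{algorithm}[h]
\caption{One ideal sweep for $\varpi\propto e^{-V}$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $Z$. Set $F=V$, $a_0=2^{-J}\in(\alpha/4,\alpha/2]$ and $N=\lceil C/\sqrt{a_0}\rceil$.
\FOR{$j=0,\dots,J-1$}
\STATE Set $a=2^ja_0$, $\rho=\sqrt a$ and $W=Z+G$.
\STATE Draw $i_*\in\{1,\dots,N-1\}$ with probability proportional to $i_*(N-i_*)$.
\FOR{$i_*$ rounds}
\STATE (a) Solve $\ddot z=-\nabla F(z)-(z-W)$ with $(z_0,\dot z_0)=(Z,G)$, and set $Z\leftarrow z_T$.
\STATE (b) Apply to $Z$ a proximal step of size $\rho$ for $\sP(F;1,W)$.
\STATE (c) Set $W\leftarrow Z-(1-\rho)(W-Z)+\sqrt{2\rho-\rho^2}\,G$.
\ENDFOR
\STATE Set $b_j=Z+G/\sqrt a$ and $F\leftarrow F+\frac a2|\cdot-b_j|^2$.
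\ENDFOR
\STATE \textbf{Output:} a draw from the density proportional to $e^{-F}$.
\end{algorithmic}
\end{algorithm}

The design of the sweep is borrowed. Half-turns alternating with reflections follow \cite{BPS,YGC}, step (c) is Adler's overrelaxation \cite{Adler}, and the outer loop is a localization scheme \cite{CE}. Our task is to simulate it when $V$ is accessible only through $f$ and $h$.

\subsection{Bounded distance between the target and its models}\label{sec:error}

The \emph{model} with anchor $\bar x\in\R^d$ and offset $o\in\R^m$ is $\hat U=\Phi_\beta\circ\hat H$, where
\[
\hat H(x)=H(\bar x)+J_H(\bar x)(x-\bar x)+o .
\]
It is convex, and it is known everywhere after one query. With $r=H-\hat H$ and $\psi=|r|_\infty$,
\begin{equation}\label{eq:res}
|U-\hat U|\le\psi,\qquad|\nabla r_j(x)|\le L|x-\bar x|,\qquad|\nabla\psi(x)|\le L|x-\bar x|\ \text{ a.e.}
\end{equation}
The gradients of $U$ and $\hat U$ may be far apart. After Gaussian smoothing they are close, and a large $\beta$ brings them closer.

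\begin{lemma}\label{lem:comp}
Let $\tau\le3$ and $X\sim\sP(U;\tau,z)$. For every model and every $z'$ with $|z'-z|\le\sqrt\tau$,
\[
|\nabla U_\tau(z')-\nabla\hat U_\tau(z')|\le C\Big(\frac{\E\psi(X)}{\sqrt{\tau\bar\beta}}+L\,\E|X-\bar x|+L\sqrt\tau\Big).
\]
\end{lemma}

With zero offset, $\E\psi(X)$ can be of order $L\tau d$. A fitted offset reduces it to about $L\tau\sqrt{d\Gamma}=\epsilon\tau$. Call a model \emph{good for $(\tau,z)$} if $\E|X-\bar x|\le2\sqrt{\tau d}$ and $\E\psi(X)\le C\Lambda\epsilon\tau$.

\begin{lemma}\label{lem:fit}
Let $\tau\le3$. With $\mathcal O(\Lambda+\log(2+|z-x_\beta^*|/\sqrt\tau))$ queries one can
\begin{itemize}
\item[1)] find a model that is good for $(\tau,z)$, except with negligible probability;
\item[2)] sample from $\sP(U;\tau,z)$ with negligible total variation error.
\end{itemize}
For every good model, every $\tau'\in[\tau/2,\tau]$ and the bridge point $Z$ of {\rm(F2)},
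\begin{equation}\label{eq:force}
\Big\|\sup_{|z'-Z|\le\sqrt{\tau'}}|\nabla U_{\tau'}(z')-\nabla\hat U_{\tau'}(z')|\Big\|_{q_*}\le C\Lambda\epsilon\sqrt\tau .
\end{equation}
\end{lemma}

The bound \eqref{eq:force} is summable over dyadic scales. We use Stein kernels to carry corrections from finer models up to scale one. This removes the bias without enlarging the error.

\begin{lemma}\label{lem:est}
For every $z$ there is a random vector $\hat g(z)$ with
\[
|\E\hat g(z)-\nabla V(z)|\le e^{-\Lambda},\qquad\|\hat g(z)-\nabla V(z)\|_{q_*}\le C\Lambda\epsilon .
\]
If $|z-x_\beta^*|\le e^{\Lambda}$, it can be generated with negligible total variation error using $\mathcal O(\Lambda^2)$ queries.
\end{lemma}

By \eqref{eq:scale}, an error of this size is small compared with the standard deviation $\sqrt\rho$ of the noise in step (b). This allows steps (a) and (b) to be simulated together almost exactly.

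\begin{proposition}\label{prop:sim}
Suppose the input of Algorithm \ref{alg} has density at most $e^{q_*/2}$ with respect to $\varpi$. Then its output can be generated with $\Lambda^C\alpha^{-1/2}$ queries and total variation error at most $\Lambda^C\alpha^{-1/2}e^{-\Lambda/2}$.
\end{proposition}

\section{Non-asymptotic convergence analysis}

We first need the convergence of the ideal chain. Lu \cite{Lu} proved accelerated entropy decay for kinetic Langevin dynamics by differentiating a Wasserstein distance. Our chain also adds noise to the position, so we include a proof, based on a second difference of that distance.

\begin{proposition}\label{prop:mix}
Algorithm \ref{alg} preserves $\varpi$ and multiplies $\KL(\cdot\|\varpi)$ by at most $1/2$.
\end{proposition}

By \eqref{eq:gap}, the target of one phase has density at most $e^{\bar\beta\log m}$ with respect to the target of the next, where $\bar\beta$ refers to the later phase. Proposition \ref{prop:sim} tolerates this ratio. The last phase targets $\pi$ itself, so no smoothing bias remains.

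\begin{theorem}\label{thm}
Let $\pi\propto e^{-s}$ with $s$ as in \eqref{eq:s}, let every $\nabla H_j$ be $L$-Lipschitz, and let $0<\cE<1$. In each case below, an algorithm outputs a point whose law $\mu$ satisfies $\TV(\mu,\pi)\le\cE$, within the stated number of queries.

1) If $f+\ip hy$ is $\alpha$-strongly convex for all $y\in\cY$, and a point within distance $r_0$ of the minimizer of $s$ is given, the number is
\[
\tO\big((L/\alpha)^{2/3}(d\Gamma)^{1/3}\big).
\]
The same number suffices for $\sqrt\alpha\,W_2(\mu,\pi)\le\cE$.

2) If $f+\ip hy$ is convex for all $y\in\cY$, and a sample from $\mu_0$ with $W_2(\mu_0,\pi)\le W_0$ is given, the number is
\[
\tO\big((1+LW_0^2/\cE^2)^{2/3}(d\Gamma)^{1/3}\big).
\]

3) If $\pi$ satisfies LSI with constant $C_\pi$, and a sample from $\mu_0$ with $\KL(\mu_0\|\pi)\le K_0$ is given, the number is
\[
\tO\big((1+C_\pi L)(d\Gamma)^{1/3}\big).
\]
Under the convexity assumption of 2), the factor $1+C_\pi L$ improves to $(1+C_\pi L)^{2/3}$.

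Here $\tO$ hides a fixed power of logarithms of $d$, $1/\cE$, and those of $L/\alpha$, $Lr_0^2$, $LW_0^2$, $C_\pi L$, $K_0$ that occur in the case at hand. It hides no dependence on $\lambda_h$, $D$ or $n$.
\end{theorem}

For \eqref{eq:max}, case 1) equals, up to logarithms, the bound of \cite{CCRZ} for a single $L$-smooth function. Cases 2) and 3) also lower the exponent of $d$ in \cite{FYLC} from $1/2$ to $1/3$. For an arbitrary $\cY$, the exponent is at most $2/3$.

The theorem does not supersede smoothing when the kinks are mild. Under LSI it improves on the best bound in Table \ref{tab} once $\lambda_h^2D$ exceeds $L(d\Gamma)^{1/3}$. Below that threshold, smoothing followed by \cite{Guo} can be cheaper.

\section{Examples}

We evaluate the bounds on two instances of \eqref{eq:max}, ignoring logarithms. We report no numerical experiments.

\subsection{Synthetic example}
Let $f=0$ and let each $h_i$ satisfy $I\preceq\nabla^2h_i\preceq2I$. Then $h$ is not Lipschitz, so \cite{FYLC} does not apply as stated. On any ball of radius $\sqrt d$, strong convexity forces $\lambda_h^2\ge d$. Even with this local constant, the earlier bounds in Table \ref{tab} are at least $d$, and the warm-start bounds of \cite{BPS,YGC} are at least $d^{3/4}$. They grow further when large linear terms are added to the $h_i$. Theorem \ref{thm} gives $d^{1/3}$ for the whole family.

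\subsection{Robust Bayesian logistic regression}
Following \cite{FYLC}, let $h_i$ be the negative log-likelihood of the $i$th perturbed copy of a data set with $S$ observations. Take features of norm at most one and a standard Gaussian prior. The available constants are $\alpha=1$, $L=1+S/4$ and $\lambda_h=S$. Smoothing with later samplers gives $\min\{S^{4/3}d^{1/3},S^{2+}\}$ queries. Theorem \ref{thm} gives $S^{2/3}d^{1/3}$, which is smaller once $S\ge d^{1/4}$.

\section{Conclusion}

The query complexity of sampling from \eqref{eq:s} can be bounded through the curvature of the pieces, with sublinear dependence on the dimension, however steep the kinks are. The result concerns queries only. The algorithm stores Jacobians and computes means, flows and Stein kernels of explicit log-concave models, and we do not bound the cost of these operations. We also do not know whether the factor $(d\Gamma)^{1/3}$ can be made subpolynomial, as it can for smooth targets.

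\appendix
\section{Proof of lemmas}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
Let $\mu=\sP(U;\tau,z)$, $\nu=\sP(\hat U;\tau,z)$ and $\varrho=\E|X-\bar x|+\sqrt\tau$. By (F3) and \eqref{eq:res}, for $q\ge2$ and $\varphi\in\{\psi,r_1,\dots,r_m\}$,
\begin{equation}\label{eq:mom}
\|X-\bar x\|_q\le\varrho+C\sqrt{q\tau},\qquad\|\varphi(X)-\E\varphi(X)\|_q\le CL(\varrho\sqrt{q\tau}+q\tau).
\end{equation}
By the $W_2$ bound in (F1), replacing $z$ by $z'$ at most doubles $\varrho$ and increases $\E\psi$ by at most $CL\varrho\sqrt\tau$. So we may take $z'=z$. By (F1), we must bound $\tau^{-1}$ times the distance between the means of $\mu$ and $\nu$.

\emph{Case $\beta\le1$.} Put $M=\E\psi+L\varrho\sqrt\tau\ge L\tau$ and $Y=(U-\hat U)(X)-\E(U-\hat U)(X)$. Then $\|Y\|_q\le2\|\psi\|_q\le C(M\sqrt q+L\tau q)$. Since $Y$ is centered and $L\tau$ is small,
\[
\E e^{2Y}\le1+\sum_{q\ge2}\frac{(CM\sqrt q)^q+(CL\tau q)^q}{q!}\le e^{C'M^2}.
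\]
Now $d\nu/d\mu=e^Y/\E e^Y\le e^Y$, so $\KL(\nu\|\mu)\le\log\E e^{2Y}\le C'M^2$. By (F3) the means differ by at most $CM\sqrt\tau$, as required.

\emph{Case $\beta>1$.} Run Langevin diffusions $X_t\sim\mu$ and $X_t'\sim\nu$ with the same Brownian motion. Write $\delta=X-X'$, $\omega=\omega(H(X))$ and $\omega'=\omega(\hat H(X'))$. We have $J_H(\bar x)\delta=H(X)-\hat H(X')-r(X)$. Hence \eqref{eq:coco} gives
\begin{align*}
\ip{\nabla U(X)-\nabla\hat U(X')}{\delta}
&=\ip{\omega-\omega'}{J_H(\bar x)\delta}+\sum_j\omega_j\ip{\nabla r_j(X)}{\delta}\\
&\ge\beta|\omega-\omega'|_1^2-|\omega-\omega'|_1\psi(X)-L|X-\bar x||\delta|\\
&\ge-\frac{\psi(X)^2}{4\beta}-L|X-\bar x||\delta| .
\end{align*}
Therefore $\frac d{dt}|\delta|^2\le-|\delta|^2/\tau+\psi(X)^2/(2\beta)+\tau L^2|X-\bar x|^2$. Take expectations and let $t\to\infty$. The squared distance between the means is at most $\tau\E\psi^2/(2\beta)+\tau^2L^2\E|X-\bar x|^2$. Now apply \eqref{eq:mom} with $q=2$.
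\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fit}]
Let $X\sim\mu=\sP(U;\tau,z)$, and let $x^\circ$ be the mode of $\mu$.

\emph{The anchor.} Start from $x^{(0)}=z$. Let $x^{(k+1)}$ be the mode of $\sP(\hat U;\tau,z)$ for the model with anchor $x^{(k)}$ and zero offset. This model satisfies $\psi(x)\le\frac L2|x-x^{(k)}|^2$. Adding the strong convexity inequalities at the two modes gives
\[
\tau^{-1}|x^{(k+1)}-x^\circ|^2\le\tfrac L2\big(|x^{(k+1)}-x^{(k)}|^2+|x^\circ-x^{(k)}|^2\big).
\]
As $L\tau\le1/7$, the distance to $x^\circ$ at least halves at each step. Initially it is at most $|z-x_\beta^*|$, because the proximal map is firmly nonexpansive. Stop when $|x^{(k+1)}-x^{(k)}|\le\sqrt\tau/2$, and set $\bar x=x^{(k)}$. Then $|\bar x-x^\circ|\le\sqrt\tau$, so $\|X-\bar x\|_2\le2\sqrt{\tau d}$.

\emph{The offset.} Let $Q$ be the residual $r$ for zero offset. Put $o^*=\E Q(X)$ and $\psi^*=|Q-o^*|_\infty$. Since $|Q(x)|_\infty\le\frac L2|x-\bar x|^2$, we have $|o^*|_\infty\le2L\tau d$ and $\E\psi^*\le4L\tau d$. If $\Gamma<d$, then \eqref{eq:mom} with $q=2\Gamma$ gives
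\[
\E\psi^*\le m^{1/q}\max_j\|Q_j(X)-o_j^*\|_q\le CL\tau\sqrt{d\Gamma}.
\]
In both cases $\E\psi^*\le C\epsilon\tau$. By \eqref{eq:mom}, $\|\psi^*\|_q\le C\epsilon\tau q$ for all $q\ge2$. So $\E e^{2\psi^*/\gamma}\le2$ for some $\gamma=C\epsilon\tau\le1/4$.

Given an offset $o$, draw $X'$ from the corresponding law $\nu=\sP(\hat U;\tau,z)$ and replace $o$ by $Q(X')$. This costs one query. Let $t=|o-o^*|_\infty$. Since $|U-\hat U|\le\psi^*+t$, we have $d\nu/d\mu\le e^{\psi^*+2t+1}$, and so $\E e^{\psi^*(X')/\gamma}\le2e^{2t+1}$. Except with probability $e^{-\Lambda}$, the new error is therefore
\[
\psi^*(X')\le\gamma(2t+2+\Lambda)\le t/2+2\Lambda\gamma .
\]
After $\Lambda$ updates from $o=0$, the error is at most $C\Lambda\epsilon\tau$. This proves 1).

\emph{Sampling.} For a good model, \eqref{eq:mom} gives
\begin{equation}\label{eq:good}
\|\psi(X)\|_q\le C\Lambda\epsilon\tau+CL\tau(\sqrt{qd}+q).
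\end{equation}
Hence $\mu(\psi>1)\le e^{-\Lambda}$ and $\E e^\psi\le2$. Let $u=U-\hat U$. Propose from $\nu$ and accept with probability $\min\{1,e^{-u-1}\}$. The accepted law is proportional to $\min\{e^{u+1},1\}\mu$, which is within $Ce^{-\Lambda}$ of $\mu$. The acceptance probability is $\E_\mu\min\{e^u,e^{-1}\}/\E_\mu e^u\ge c$. Thus $C\Lambda$ trials, each costing one query, prove 2).

\emph{The bound \eqref{eq:force}.} Apply Lemma \ref{lem:comp} at $(\tau',Z)$. By (F2), its expectations are $\E[\psi(X)\mid Z]$ and $\E[|X-\bar x|\mid Z]$. Conditional expectation contracts $L^{q_*}$. Since $q_*=4\Lambda\Gamma\bar\beta\le4\Lambda d$, \eqref{eq:good} and \eqref{eq:mom} bound their $L^{q_*}$ norms by $C\Lambda\epsilon\tau\bar\beta^{1/2}$ and $C\sqrt{\Lambda\tau d}$ respectively. Substituting gives \eqref{eq:force}.
\end{proof}

In the remaining proofs we treat fitted models as good and the draws of Lemma \ref{lem:fit} as exact. Each such replacement has negligible cost in total variation.

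\begin{proof}[Proof of Lemma \ref{lem:est}]
Fix a model, a scale $\tau=2\tau'$ and a center $z$. Let $\mu'=\sP(U_{\tau'};\tau',z)$ and $\nu'=\sP(\hat U_{\tau'};\tau',z)$. Their means are $z-\tau'\nabla U_\tau(z)$ and $z-\tau'\nabla\hat U_\tau(z)$. Let $\mathsf K$ be the field given by (F4) for $\nu'$. It depends only on the model.

Apply (F4) to $\varphi=d\mu'/d\nu'\propto e^{\hat U_{\tau'}-U_{\tau'}}$. A cutoff justifies this, because $\nabla\log\varphi$ grows at most linearly. We obtain
\begin{equation}\label{eq:stein}
(\nabla U_\tau-\nabla\hat U_\tau)(z)=\E_{Z\sim\mu'}\big[\mathsf K(Z)\,(\nabla U_{\tau'}-\nabla\hat U_{\tau'})(Z)\big].
\end{equation}

Define $\hat g_\tau(z)$ recursively for $\tau=1,\frac12,\dots,2^{-3\Lambda}$. Fit a model good for $(\tau,z)$. At the smallest scale, return $\nabla\hat U_\tau(z)$. Otherwise draw an independent $Z\sim\mu'$, using Lemma \ref{lem:fit} and (F2), and return
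\[
\hat g_\tau(z)=\nabla\hat U_\tau(z)+\mathsf K(Z)\big(\hat g_{\tau'}(Z)-\nabla\hat U_{\tau'}(Z)\big).
\]
The error $e_\tau=\hat g_\tau-\nabla U_\tau$ satisfies
\[
e_\tau(z)=\Big[\mathsf K(Z)(\nabla U_{\tau'}-\nabla\hat U_{\tau'})(Z)-(\nabla U_\tau-\nabla\hat U_\tau)(z)\Big]+\mathsf K(Z)\,e_{\tau'}(Z).
\]
The bracket has mean zero by \eqref{eq:stein}. Its $L^{q_*}$ norm is at most $C\Lambda\epsilon\sqrt\tau$ by \eqref{eq:force}, uniformly in $z$. As $\|\mathsf K\|_{\rm op}\le1$, summing over scales gives $\|e_1(z)\|_{q_*}\le C\Lambda\epsilon$. Only the smallest scale contributes to the bias, which is at most $C\Lambda\epsilon2^{-3\Lambda/2}\le e^{-\Lambda}$. Set $\hat g=\hat g_1$.

At each scale, (F2) and (F3) give $\E|Z-x_\beta^*|\le|z-x_\beta^*|+\sqrt{\tau d}$. By Markov's inequality, all centers lie within $e^{3\Lambda}$ of $x_\beta^*$, except with negligible probability. Each of the $\mathcal O(\Lambda)$ calls to Lemma \ref{lem:fit} then costs $\mathcal O(\Lambda)$ queries.
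\end{proof}

\section{Proof of propositions and of the theorem}

\begin{proof}[Proof of Proposition \ref{prop:sim}]
If the input has law $\varpi$, then throughout level $j$, conditionally on $b_0,\dots,b_{j-1}$, the pair $(Z,W)$ has density proportional to $e^{-F(z)-|z-w|^2/2}$. We call this run the \emph{equilibrium run}. Every event of the ideal sweep is at most $e^{q_*/2}$ times as likely under the given input as in the equilibrium run. Total variation errors of successive steps add, with each error averaged under the ideal sweep. There are at most $JN\le C\Lambda\alpha^{-1/2}$ rounds. So it suffices to simulate each round, and the output draw, with negligible error and $\Lambda^C$ queries.

Completing the square gives $\sP(F;1,W)=\sP(V;\sigma,b)=:\nu$, with known $b$ and $\sigma\in[\frac12,1]$. The equation in step (a) becomes
\begin{equation}\label{eq:ode}
\ddot z=-\nabla V(z)-(z-b)/\sigma .
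\end{equation}
The conditional draw in step (b) and the output draw both have the form $\sP(V;\sigma',b')$ with $\sigma'\le2$. They are bridge points of $\sP(U;1+\sigma',b')$, so Lemma \ref{lem:fit} supplies them. Step (c) needs no queries. It remains to generate $z_T+\sqrt\rho\,G$.

\emph{Step 1: one model is accurate along the whole trajectory.} Fit a model good for $(1+\sigma,b)$. Put $\hat V=\hat U_1$ and $\Delta=\nabla\hat V-\nabla V$. Let $\epsilon_1=C\Lambda\epsilon$ be at least $e$ times the $L^{q_*}$ bounds in \eqref{eq:force} and Lemma \ref{lem:est}.

In the equilibrium run, given $b$ and the model, $(z_t,\dot z_t)\sim\nu\otimes\cN(0,I)$ for every $t$. By \eqref{eq:force} with $\tau'=1$, for each fixed $t$ we have $|\Delta|\le\epsilon_1$ on the unit ball around $z_t$, except with probability $e^{-q_*}$. The potential of $\nu$ is $1$-strongly convex and $3$-smooth. By conservation of energy and (F3), the speed stays below $C\sqrt{d+q_*}$, except with probability $2e^{-q_*}$.

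Take a union bound over a grid of $C\sqrt{d+q_*}$ times, and multiply by $e^{q_*/2}$. Under the given input, except with negligible probability,
\begin{equation}\label{eq:tube}
|\Delta(z')|\le\epsilon_1\quad\text{whenever }|z'-z_t|\le\tfrac12\text{ for some }t\in[0,T].
\end{equation}
In the equilibrium run, $Z$, $b$ and $b'$ each have law $\pi_\beta*\cN(0,\tau I)$ for some $\tau\le3$. The same change of measure and the speed bound place these points, and the tube in \eqref{eq:tube}, within $C\sqrt{(d+q_*)/\alpha}\le e^\Lambda$ of $x_\beta^*$. Calls to Lemmas \ref{lem:fit} and \ref{lem:est} therefore cost $\mathcal O(\Lambda^2)$ queries.

Fix initial data for which these statements hold. Define $\hat\Delta(z')=\nabla\hat V(z')-\hat g(z')$, replaced by zero if its norm exceeds $2\epsilon_1$. In the tube this replacement has probability at most $e^{-q_*}$. By Cauchy--Schwarz, $|\E\hat\Delta-\Delta|\le2e^{-\Lambda}$ there.

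\emph{Step 2: derivatives of the true flow from its values.} Let $X\sim\sP(U;1,z)$ and $\bar X=X-\E X$, so that $\mathrm{Cov}(X)\preceq I$. For real $\zeta$ with $|\zeta|\le1$ we have $|\E e^{i\ip\zeta{\bar X}}|\ge\frac12$. Hence
\[
\nabla V(z+i\zeta)=z+i\zeta-\E X-\frac{\E[\bar Xe^{i\ip\zeta{\bar X}}]}{\E e^{i\ip\zeta{\bar X}}}
\]
is a holomorphic extension of $\nabla V$ to $|\zeta|<1$. Its derivative has operator norm at most $1+2+4$. By Gr\"onwall's inequality, a complex perturbation of size at most $c$ of real initial data changes the solution of \eqref{eq:ode} holomorphically, and by less than $1$, over a time interval of length $T$.

The \emph{model flow} is \eqref{eq:ode} with $\hat V$ in place of $V$. Let $\hat z$ be its position at time $T$ when started from $(z_0,\dot z_0)$. Define $\Psi_t(u,p)$ as follows: start the \emph{true} flow at time $t$ from $(u,p)$, take its position at time $T$, and subtract $\hat z$. Thus $\Psi_0(z_0,\dot z_0)=z_T-\hat z$.

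By Bernstein's inequality, $|\varphi'(0)|\le\sup_{[-\Lambda,\Lambda]}|\varphi|$ for polynomials $\varphi$ of degree at most $\Lambda$. By the Hahn--Banach and Riesz theorems, there is a random pair $(\theta,\varsigma)\in[-\Lambda,\Lambda]\times\{0,\pm1\}$ with $\E[\varsigma\varphi(\theta)]=\varphi'(0)$ for all such $\varphi$.

For $|\xi|\le2\epsilon_1$, the function $\theta\mapsto\Psi_t(u,p+\theta\xi)$ is holomorphic on $|\theta|\le4\Lambda$, and stays within $1$ of its value at zero. For $k\ge1$, its $k$th Taylor coefficient therefore has norm at most $(4\Lambda)^{-k}$. Consequently
\begin{equation}\label{eq:fd}
\big|\E[\varsigma\Psi_t(u,p+\theta\xi)]-\partial_p\Psi_t(u,p)\,\xi\big|\le4^{-\Lambda}.
\end{equation}

\emph{Step 3: an estimator of the endpoint.} We randomize Duhamel's formula with a Poisson clock, in the spirit of the parametrix method \cite{BK}. A \emph{kick} at position $u$ adds $\theta\hat\Delta(u)$ to the velocity, using fresh independent copies of $(\theta,\varsigma)$ and $\hat\Delta$.

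Consider a path that starts at $(z_0,\dot z_0)$, follows the model flow, and receives at most $\Lambda+1$ kicks. While in the tube, it solves \eqref{eq:ode} up to a force of size $\epsilon_1$ and velocity jumps of total size $2\Lambda(\Lambda+1)\epsilon_1$. By Gr\"onwall's inequality it stays within $C\Lambda^3\epsilon<\frac12$ of the true solution in phase space. So it never leaves the tube, and $|\Psi_t|\le C\Lambda^3\epsilon$ along it.

Along a solution $(u_t,p_t)$ of the model flow, $\frac d{dt}\Psi_t(u_t,p_t)=-\partial_p\Psi_t(u_t,p_t)\Delta(u_t)$. Integrate this, and use \eqref{eq:fd}, the bias bound for $\hat\Delta$, and $\|\partial_p\Psi_t\|_{\rm op}\le C$. For solutions in the tube,
\begin{equation}\label{eq:duh}
\Psi_t(u_t,p_t)=u_T-\hat z+\int_t^T\E\big[\varsigma\,\Psi_{t'}\big(u_{t'},p_{t'}+\theta\hat\Delta(u_{t'})\big)\big]\,dt'+\mathcal O(e^{-\Lambda}).
\end{equation}

Now apply kicks at the points of a rate-one Poisson process on $[0,T]$, and let $u_T$ be the final position. Set $\Xi=0$ if there are more than $\Lambda$ points. Otherwise set
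\[
\Xi=e^T\Big(\prod_{\rm kicks}\varsigma\Big)(u_T-\hat z).
\]
Expand $\Psi_0(z_0,\dot z_0)$ by applying \eqref{eq:duh} $\Lambda+1$ times. The density of having exactly $k$ points at $t_1<\dots<t_k$ is $e^{-T}$, so the terms with at most $\Lambda$ integrals sum to $\E\Xi$. The remainder is at most $T^{\Lambda+1}/(\Lambda+1)!$. The error terms sum to at most $Ce^{-\Lambda}\sum_kT^k/k!$. Hence
\[
|\E\Xi-(z_T-\hat z)|\le Ce^{-\Lambda},\qquad|\Xi|\le C\Lambda^3\epsilon .
\]
One copy of $\Xi$ costs $\mathcal O(\Lambda^3)$ queries.

\emph{Step 4: Gaussian noise with the right mean.} We use the rejection scheme of \cite{FORS}. Let $\xi=\Xi/\sqrt\rho$. By \eqref{eq:scale} and $\rho\ge\sqrt\alpha/2$, we have $|\xi|\le C/\Lambda$.

Propose $Y\sim\cN(0,I)$. For independent copies $\xi,\xi'$, let $S=\ip\xi Y-\frac12\ip\xi{\xi'}$, and let $\bar S$ be $S$ clipped to $[-1,1]$. Generate a $\mathrm{Poisson}(2)$ number of conditionally independent copies $\bar S_l$, and accept $Y$ with probability $\prod_l\frac{1+\bar S_l}2$. Given $Y$, the acceptance probability is $\exp(\E[\bar S\mid Y]-1)\ge e^{-2}$.

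The function $\exp\E[S\mid Y]$ is the density of $\cN(\E\xi,I)$ with respect to $\cN(0,I)$, and its $L^2$ norm is at most $2$. The Gaussian tail bound gives $\|S-\bar S\|_2\le e^{-\Lambda}$. By $|e^t-e^{t'}|\le|t-t'|(e^t+e^{t'})$ and Cauchy--Schwarz, the accepted law is within $Ce^{-\Lambda}$ of $\cN(\E\xi,I)$.

Thus the law of $\hat z+\sqrt\rho\,Y$ is within $Ce^{-\Lambda}/\sqrt\rho$ of $\cN(z_T,\rho I)$, which is negligible. Except with negligible probability, $\mathcal O(\Lambda)$ copies of $\Xi$ are used. We stop the simulation if it exceeds its query budget, which adds only a negligible error per round.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mix}]
Invariance follows from the description of the equilibrium run above. Fix a level and condition on the earlier $b_j$. By (F1), $F$ is $a$-strongly convex and $2$-smooth, with $a\le1$. Let $\varpi_F\propto e^{-F}$, $\nu_w=\sP(F;1,w)$ and $\cB(x',x)=F(x')-F(x)-\ip{\nabla F(x)}{x'-x}$.

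\emph{Step 1: steps (a) and (b).} Fix $W=w$. Let $\mu$ be a law for $Z$, let $\mu'$ be the law after (a) and (b), and put $k=\KL(\mu\|\nu_w)$. We claim that for every $v$,
\begin{equation}\label{eq:two}
W_2^2(\mu,\nu_{w+v})+W_2^2(\mu',\nu_{w+v})\le(2-a/4)|v|^2+Ck .
\end{equation}

Let $(Y,Y^*)$ be the stationary synchronous coupling of the Langevin diffusions for $\nu_w$ and $\nu_{w+v}$. Put $\delta=Y^*-Y$ and $\zeta=\delta-v$. Then $\dot\delta=-(\nabla F(Y^*)-\nabla F(Y))-\zeta$. Stationarity of $\E|\delta|^2$ gives $-\E\ip\zeta\delta=\E\cB(Y^*,Y)+\E\cB(Y,Y^*)$. Expanding $|v|^2=|\delta-\zeta|^2$,
\begin{equation}\label{eq:id}
|v|^2=\E|\delta|^2+\E|\zeta|^2+2\E\cB(Y^*,Y)+2\E\cB(Y,Y^*).
\end{equation}

Let $\tilde Z$ have law $\mu'$, or the law of $z_t$ for some $t\in[0,T]$. Its divergence from $\nu_w$ is at most $k$, by data processing. By (F3) we can couple it with $(Y,Y^*)$ so that $\E|\tilde Z-Y|^2\le2k$. Expanding the square and using Young's inequality,
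\begin{equation}\label{eq:w}
\E|\tilde Z-Y^*|^2\le\E|\delta|^2-2\ip v{\E\tilde Z-\E Y}+\tfrac14\E|\zeta|^2+Ck .
\end{equation}
The three-point identity gives
\[
\ip{\nabla F(\tilde Z)-\nabla F(Y)}\delta=\cB(Y^*,Y)+\cB(Y,\tilde Z)-\cB(Y^*,\tilde Z)\le\cB(Y^*,Y)+|\tilde Z-Y|^2 .
\]
Since $v=\delta-\zeta$ and $F$ is $2$-smooth, it follows that
\begin{equation}\label{eq:g}
\E\ip{\nabla F(\tilde Z)-\nabla F(Y)}v\le\E\cB(Y^*,Y)+\tfrac18\E|\zeta|^2+Ck .
\end{equation}

Variation of constants gives $z_0+z_T=2w-\int_0^T\sin t\,\nabla F(z_t)\,dt$. Also $\E Y=w-\E\nabla F(Y)$ and $\int_0^T\sin t\,dt=2$. Hence \eqref{eq:g} yields
\begin{equation}\label{eq:mean}
-2\ip v{\E z_0+\E z_T-2\E Y}\le4\E\cB(Y^*,Y)+\tfrac12\E|\zeta|^2+Ck .
\end{equation}

Let $\tilde F$ be the potential of $\nu_w$. Step (b) changes the mean by $-\rho\,\E\nabla\tilde F_\rho(z_T+\sqrt\rho G)$. The field $\nabla\tilde F_\rho$ is $3$-Lipschitz and has mean zero under $\nu_w*\cN(0,\rho I)$. So the change has norm at most $3\rho\sqrt{2k}$. As $\rho^2=a$, it contributes at most $\frac a4|v|^2+Ck$ to \eqref{eq:w}.

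Add \eqref{eq:w} for $\mu$ and $\mu'$, and use \eqref{eq:mean} and then \eqref{eq:id}. The left side of \eqref{eq:two} is at most
\[
2\E|\delta|^2+4\E\cB(Y^*,Y)+\E|\zeta|^2+\tfrac a4|v|^2+Ck=(2+\tfrac a4)|v|^2-4\E\cB(Y,Y^*)-\E|\zeta|^2+Ck .
\]
Finally $4\cB(Y,Y^*)+|\zeta|^2\ge a(|\delta|^2+|\zeta|^2)\ge\frac a2|v|^2$. This proves \eqref{eq:two}.

\emph{Step 2: step (c).} Fix $Z=z$. Let $\mu,\mu'$ be the laws of $W$ before and after (c), and put $k=\KL(\mu\|\cN(z,I))$. Step (c) is a reflection followed by an Ornstein--Uhlenbeck step, so $\KL(\mu'\|\cN(z,I))\le(1-\rho)^2k$. The two means sum to $2z+\rho(\E W-z)$, and $|\E W-z|\le\sqrt{2k}$. Translating optimal couplings by $v$ gives
\begin{equation}\label{eq:twob}
W_2^2(\mu,\cN(z+v,I))+W_2^2(\mu',\cN(z+v,I))\le2|v|^2+2\rho|v|\sqrt{2k}+4k\le(2+a/8)|v|^2+Ck .
\end{equation}

\emph{Step 3: a second difference.} Let $(Z_i,W_i)$ be the state after $i$ rounds, and let $K=\KL(\mathrm{law}\,Z_0\|\varpi_F)$. Let $A_i$ and $B_i$ be the squared $W_2$ distances of the laws of $Z_i$ and $W_i$ from their equilibrium laws. Let $k_i$ be the averaged conditional divergence from equilibrium of $Z_i$ given $W_i$. Let $k_i'$ be that of $W_i$ given $Z_{i+1}$.

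The joint divergence starts at $K$. By the chain rule and (F5), steps (a) and (b) lower it by at least $\rho k_i/2$. Step (c) lowers it by at least $\rho k_i'$. Thus $\sum_i(k_i+k_i')\le2K/\rho$, and $A_i\le2K/a$ by (F3).

Integrate \eqref{eq:two} and \eqref{eq:twob} over optimal couplings of the conditioning variable with its equilibrium law:
\[
A_i+A_{i+1}\le(2-a/4)B_i+Ck_i,\qquad B_i+B_{i+1}\le(2+a/8)A_{i+1}+Ck_i'.
\]
Since $(2-a/4)(2+a/8)\le4-a/4$, eliminating $B$ gives
\[
\tfrac a4A_i\le2A_i-A_{i-1}-A_{i+1}+C(k_{i-1}+k_i+k_{i-1}').
\]
Multiply by $i(N-i)$ and sum over $1\le i<N$. After summation by parts, the second differences contribute at most $2\sum_{i=1}^{N-1}A_i\le4NK/a$. The other terms contribute at most $CN^2K/\rho$. The weights sum to $(N^3-N)/6$, and $W_2^2$ is convex in each argument. Therefore
\begin{equation}\label{eq:level}
a\,W_2^2(\mathrm{law}\,Z_{i_*},\varpi_F)\le CK\Big(\frac1{aN^2}+\frac1{N\sqrt a}\Big)\le\frac{C'K}{N\sqrt a}.
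\end{equation}

\emph{Step 4: the levels.} Let $K_{\rm in}$ be the divergence of the input from $\varpi$. By the chain rule and data processing, the average of $K$ over the earlier $b_j$ is at most $K_{\rm in}$ at every level. By (F5) and \eqref{eq:level}, the divergence of $(b_0,\dots,b_{J-1})$ from its equilibrium law is at most
\[
\sum_j\frac{C'K_{\rm in}}{N\sqrt{2^ja_0}}\le\frac{K_{\rm in}}2,
\]
provided the constant in $N$ is large. The output is obtained from $(b_0,\dots,b_{J-1})$ by a kernel that maps this equilibrium law to $\varpi$. Data processing finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
1) We use the units and notation of Section \ref{sec:alg}.

\emph{Initialization.} Let $U=s_\beta$ for the first phase. By \eqref{eq:gap} and $\beta\log m\le d$, the point $x_0$ is within $r_0+\sqrt{2d/\alpha}\le e^\Lambda$ of $x_\beta^*$. The Moreau envelope $\min_x\{U(x)+|x-z|^2/2\}$ is $1$-smooth and $\alpha/2$-strongly convex, with minimizer $x_\beta^*$. The anchor iteration in Lemma \ref{lem:fit} computes its gradient to accuracy $e^{-C\Lambda}$ with $\mathcal O(\Lambda)$ queries. The accelerated gradient method with inexact gradients \cite[Proposition 4]{SLB} then finds $z^\circ$ with $|z^\circ-x_\beta^*|\le\sqrt d$ in $\mathcal O(\Lambda\alpha^{-1/2})$ iterations.

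Start the first phase from $X\sim\sP(U;1,z^\circ)$. The ball of radius $\sqrt{2d/\alpha}$ around $x_\beta^*$ has $\pi_\beta$-mass at least $\frac12$. The density decreases along rays from $x_\beta^*$, so the ball of radius $\sqrt d$ has mass at least $\frac12(\alpha/2)^{d/2}$. Hence the density of $X$ with respect to $\pi_\beta$ is at most
\[
\Big(\int e^{-|x-z^\circ|^2/2}\,d\pi_\beta(x)\Big)^{-1}\le2e^{2d}(2/\alpha)^{d/2}\le e^{\Lambda d}\le e^{q_*/2}.
\]

\emph{The phases.} In each later phase, \eqref{eq:gap} shows that the previous target has density at most $e^{\bar\beta\log m}\le e^{q_*/2}$ with respect to the current one. Adding $G$ and applying ideal sweeps preserve this bound, so Proposition \ref{prop:sim} applies to every sweep. By Proposition \ref{prop:mix}, $3\Lambda$ ideal sweeps reduce the divergence to at most $8^{-\Lambda}q_*\le e^{-\Lambda}$. The final draw of the phase maps $\varpi$ to $\pi_\beta$.

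There are at most $\Lambda$ phases, and their total variation errors add. The total error is at most $\Lambda^C\alpha^{-1/2}e^{-\Lambda/2}\le\cE$ when $C_0$ is large. By \eqref{eq:scale}, the number of queries is at most $\Lambda^C\alpha^{-1/2}=\tO((\kappa^2d\Gamma)^{1/3})$.

\emph{Wasserstein error.} Let $M=r_0+\sqrt{d/\alpha}$, so that $\|X-x_0\|_4\le CM$ for $X\sim\pi$. Run the algorithm with total variation error $\cE'$, and project its output onto the ball of radius $M\cE'^{-1/4}$ around $x_0$. The projection moves $\pi$ by at most $CM\cE'^{1/4}$ in $W_2$. The two projected laws are within $2M\cE'^{1/4}$ of each other in $W_2$. Take $\cE'=(c\cE/(\sqrt\alpha M))^4$.

\medskip
2) and 3) We return to the original units and take proximal steps of size $\eta$ for $\pi$. The law $\sP(s;\eta,w)$ has the form \eqref{eq:s}, with $f+|\cdot-w|^2/(2\eta)$ in place of $f$.

In case 2), take one step with $\eta=W_0^2/\cE^2$. By (F5) and data processing, the divergence from $\pi$ is then at most $\cE^2/2$. By Pinsker's inequality the total variation error is at most $\cE/2$. The conditional law satisfies the hypothesis of 1) with $\kappa=1+L\eta$.

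In case 3), take $\eta=1/(2L)$. The pieces of the conditional law are $L$-strongly convex and $3L$-smooth, so $\kappa=3$. By (F5), $\mathcal O((1+C_\pi L)\log(2+K_0/\cE^2))$ steps give error $\cE/2$. Under convexity, take $\eta=C_\pi$ instead. Then $\kappa=1+C_\pi L$, and $\mathcal O(\log(2+K_0/\cE^2))$ steps suffice.

Let $k$ be the number of steps. We implement each one by 1), with initial point $w$ and error $\cE/(4k)$. It remains to supply $r_0$. Let $x^\circ(w)$ be the mode of $\sP(s;\eta,w)$. In equilibrium $w=X+\sqrt\eta\,G$, and the law of $X$ given $w$ is $(2\eta)^{-1}$-strongly log-concave. By (F3), $\E\exp(c|w-x^\circ(w)|^2/\eta)\le e^{Cd}$ in equilibrium.

Along the ideal chain, the divergence of the law of $w$ from equilibrium is at most $K$, where $K=1$ in case 2) and $K=K_0$ in case 3). The variational formula for relative entropy gives $\E|w-x^\circ(w)|^2\le C\eta(d+K)$. Thus $r_0^2=C\eta(d+K)k/\cE$ is valid at all $k$ steps, except with probability $\cE/4$. It enters the cost only through a logarithm. The three errors sum to at most $\cE$, and multiplying the cost in 1) by $k$ gives the stated bounds.
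\end{proof}

\end{document}
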